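# Subexponential-Time Approximation Algorithms for Polynomial Optimization in Binary and Spherical Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a $d$-linear form whose arguments are binary vectors or unit vectors. For arguments of dimension $n$, He, Li and Zhang obtained the approximation ratio $\Omega(n^{-(d-2)/2})$. Suppose that at most two arguments are binary. For all fixed $d\ge3$ and $\epsilon>0$, we give a deterministic algorithm that runs in time $2^{O(n^\epsilon)}$ and finds a solution with ratio $\Omega(n^{-(d-2)/4-\epsilon})$. This covers the matrix problems that motivated their mixed models, as well as best rank-one approximation of tensors. The exponent $(d-2)/4$ is optimal for such running times if the conjectured hardness of tensor PCA holds. In the same time, for trilinear forms in binary variables whose maximum is a $\delta$-fraction of the sum of the absolute coefficients, we obtain the ratio $\Omega(\delta^{1/3}n^{-1/3-\epsilon})$.

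**Keywords:** polynomial optimization; mixed integer programming; approximation algorithm; sum-of-squares relaxation; tensor spectral norm.

**Mathematics Subject Classification:** 90C11, 90C22, 90C59, 15A69, 68W25.

## 1 Introduction

The subject of this paper is the problem of maximizing a multilinear form $F(x^1,\dots,x^d)$, where each block $x^i$ is either a sign vector or a unit vector. He, Li and Zhang [12] introduced this mixed model in order to treat questions such as

$$\max_{x\in\{1,-1\}^n}\sigma_{\max}\Big(\sum_i x_iA_i\Big)\qquad\text{and}\qquad\max_{x,y\in\{1,-1\}^n}\lambda_{\max}\Big(\sum_{i,j}x_iy_jA_{ij}\Big).$$

Two blocks can be handled within a constant factor, by a singular value decomposition or by semidefinite programming [2]. In [12], each further block of dimension $n$ costs a factor $\sqrt n$. This gives the ratio $\Omega(n^{-(d-2)/2})$.

That exponent has been hard to improve. Khot and Naor [17] gained a factor $\sqrt{\ln n}$ for binary cubic forms, and So [21] gained logarithmic factors over the spherical bound of [11]. With more time, Bhattiprolu et al. [4] reach $(k/n)^{(d-2)/2}$ on the sphere in time $n^{O(k)}$; see [16] for a recent short proof. For cubic forms, Hsieh et al. [15] reach $\sqrt{k/n}$ in time $2^{O(k)}n^{O(1)}$. In time $2^{n^\epsilon}$, these results change the exponent by only $O(\epsilon)$. Polynomial improvements are known for the special case of the $2\to q$ norm [14]. On the other side, random tensors suggest a barrier only at $n^{-(d-2)/4}$ [13, 18]. Can a solution of this quality be found for *every* tensor?

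We show that it can, in time $2^{O(n^\epsilon)}$ and up to a factor $n^\epsilon$, when at most two blocks are binary. More generally, Theorem 3.1 lowers the cost of each spherical block from $n^{1/2}$ to $n^{1/4}$. The method also applies to some purely binary problems (Theorem 3.4). For instance, if $51\%$ of a system of three-variable equations modulo 2 can be satisfied, we satisfy a fraction $1/2+\Omega(n^{-1/3-\epsilon})$ in time $2^{O(n^\epsilon)}$.

Two limitations should be stated. First, our rounding is not polynomial-time, although the relaxation being rounded is. Second, with three or more binary blocks we do not reach the exponent $(d-2)/4$.

Section 2 fixes the notation. Section 3 states the results and outlines the ideas, and Section 4 gives applications. The proofs are in Appendix A.

## 2 Notations and Model Descriptions

### 2.1 Objective Functions

A multilinear form $\Phi$ is identified with its coefficient tensor. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. The spectral norm $\|\Phi\|_\sigma$ is the maximum of $|\Phi|$ over real unit arguments. A polynomial is *square-free* in $x$ if it has degree at most one in each coordinate of $x$.

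### 2.2 Decision Variables and Models

Let $\mathbb B^n=\{1,-1\}^n$, and let $\mathbb S^n$ be the unit sphere of $\mathbb R^n$. We consider

$$
\begin{array}{lll}
(T)' & \max\ F(x^1,\dots,x^d) & \text{s.t. } x^i\in\mathcal K_i,\ i=1,\dots,d;\\
(H)' & \max\ f(x,y) & \text{s.t. } x\in\mathbb B^n,\ y\in\mathbb S^m.
\end{array}
$$

In $(T)'$, each $\mathcal K_i$ is $\mathbb B^{n_i}$ or $\mathbb S^{n_i}$, and all blocks may be of one kind. The all-binary case is called $(T)$. In $(H)'$, the polynomial $f$ is homogeneous of degree $a$ in $x$ and of degree $b$ in $y$. Objective functions are assumed to be nonzero, and $N$ denotes the largest dimension of a block.

### 2.3 Approximation Ratios

Let $v_{\max}$ and $v_{\min}$ be the extreme values of the objective. A feasible solution of value $\omega$ has *ratio* $\tau$ if $\omega\ge\tau v_{\max}$. It has *relative ratio* $\tau$ if $\omega-v_{\min}\ge\tau(v_{\max}-v_{\min})$.

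The degrees and $\epsilon$ are fixed, and hidden constants may depend on them. We count arithmetic operations and, as is customary, treat semidefinite programs and eigenvalue decompositions as exactly solvable in polynomial time.

### 2.4 The Relaxation

For even $D$, a *pseudo-expectation of degree $D$* (see [3]) is a linear functional $\tilde{\mathsf E}$ on the polynomials of degree at most $D$ such that

$$\tilde{\mathsf E}\,1=1,\qquad \tilde{\mathsf E}\,p^2\ge0,\qquad \tilde{\mathsf E}\,ph=0$$

whenever the degrees permit. Here $h$ ranges over the constraints, namely $(x^i_l)^2-1$ for binary blocks and $\|x^i\|^2-1$ for spherical blocks. Maximizing $\tilde{\mathsf E}F$ is a semidefinite program of size $N^{O(D)}$, and its value is at least $v_{\max}$.

## 3 Bounds on the Approximation Ratios

### 3.1 Homogeneous Polynomials in Mixed Variables

Define the *cost* of block $i$ as $c_i=n_i^{1/2}$ if it is binary and $c_i=n_i^{1/4}$ if it is spherical. Order the blocks so that $c_1\le\dots\le c_d$.

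**Theorem 3.1** *For all fixed $d\ge3$ and $\epsilon>0$, a deterministic algorithm running in time $2^{O(N^\epsilon)}$ finds a feasible solution of $(T)'$ with ratio $\Omega(\tau)$, where*

$$\tau:=\frac{N^{-\epsilon}}{c_1c_2\cdots c_{d-2}}.$$

*Its first step takes polynomial time and gives an upper bound on $v_{\max}$ that is within a factor $O(1/\tau)$ of the value of this solution.*

If all dimensions equal $n$ and at most two blocks are binary, then $\tau=n^{-(d-2)/4-\epsilon}$.

The algorithm rounds a pseudo-expectation of constant degree. We obtain this degree by compactness and give no explicit bound on it. The central quantity is the *overlap* of a polynomial vector $g$. This is the size $Q$ of $\langle g,g'\rangle$, measured by high moments, where $g'$ is an independent copy of $g$. Up to factors $N^\epsilon$, three facts hold.

1. Inserting $g$ into one of the first $d-2$ blocks yields at most $\sqrt Q$ times what random signs yield (Lemma A.5).
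2. For $g$ of dimension $n$, we have $Q\ge\|g\|^2/\sqrt n$ (Lemma A.2).
3. Some fixed matrix $X$ with $\|X\|=1$ makes $\langle g,Xg\rangle$ as large as $Q$ (Lemma A.4).

Take $g$ to be the gradient with respect to a spherical block, and replace that block by $Xg$. The objective changes from at most $\|g\|$ to $Q$. Replacing $Xg$ by $X\xi$, with random signs $\xi$, then retains $\sqrt Q\ge\|g\|/n^{1/4}$.

It remains to find $X$, and this is again a multilinear problem over spheres. However, the form in question has some order $k$, and its spectral norm is within $N^{\beta k}$ of its Euclidean norm, for $\beta$ as small as we wish. The next lemma handles such forms. It is the only step that is not polynomial-time.

**Lemma 3.2** *Let $\Phi\ne0$ be a $k$-linear form on $\mathbb R^p$, and let $0<\theta\le1$. In time $(2p)^{O(kp^\theta)}$ one can deterministically find unit vectors $v^1,\dots,v^k$ with*

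$$|\Phi(v^1,\dots,v^k)|\ge4^{-k}\|\Phi\|_\sigma\left(\frac{4^{-k}\|\Phi\|_\sigma}{\|\Phi\|}\right)^{1/\theta}.$$

Polarization, as used in [11, 12], transfers Theorem 3.1 to $(H)'$.

**Theorem 3.3** *Let $a+b\ge3$, and let $\tau$ be as in Theorem 3.1 for $a$ binary blocks of dimension $n$ and $b$ spherical blocks of dimension $m$. The following can be achieved deterministically in time $2^{O(N^\epsilon)}$.*

*(i) If $a,b\ge1$ and $f$ is square-free in $x$: ratio $\Omega(\tau)$ for $(H)'$ when $a$ or $b$ is odd, and relative ratio $\Omega(\tau)$ otherwise.*

*(ii) If $a=0$: ratio $\Omega(\tau)$ for maximizing $|f|$ over $\mathbb S^m$.*

We remark that the exponent $(d-2)/4$ is conditionally optimal. In tensor PCA one must distinguish a standard Gaussian tensor $Z$, for which $\|Z\|_\sigma=O(\sqrt n)$ with high probability, from $Z+n^{d/4-c}v^{\otimes d}$, where $v$ is a random unit vector. For each fixed small $c>0$, this is conjectured to require time $2^{n^{\Omega(c)}}$ [18]. A ratio $n^{-(d-2)/4+2c}$ in time $2^{O(n^\epsilon)}$, for every $\epsilon$, would refute the conjecture. The same holds when some blocks are binary, because a random linear image of a cube of dimension $O(n)$ approximates the Euclidean ball within a constant factor [7].

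### 3.2 Cubic Forms in Binary Variables

**Theorem 3.4** *Consider $(T)$ with $d=3$ and $n_1\le n_2\le n_3=N$. Suppose $F=(a_{ijk})$ has $s$ nonzero coefficients, and let $\delta=v_{\max}/\sum|a_{ijk}|$. For each fixed $\epsilon>0$, a deterministic algorithm running in time $2^{O(N^\epsilon)}$ finds a solution with ratio*

$$\Omega\Big(N^{-\epsilon}\max\big\{(\delta/n_1)^{1/3},\ (n_1s)^{-1/8}\big\}\Big).$$

When all dimensions equal $n$, this is polynomially better than $n^{-1/2}$ if $\delta\ge n^{-1/2+c}$ or $s\le n^{3-c}$ for some fixed $c>0$. The proof first treats one block as spherical. A bound on the coordinates of the gradient then lets us delete the long rows of $X$, so that a large multiple of $X\xi$ fits in the cube.

## 4 Examples of Application

All algorithms in this section run in time $2^{O(N^\epsilon)}$.

### 4.1 Signed Sums of Matrices and Vectors

Let $A_i$ and $A_{ij}$ be $m\times m$ matrices, let $w_{ij}\in\mathbb R^m$, and let $x,y\in\mathbb B^n$. Constant factors are omitted in the table.

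| Objective | Ratio in [12] (polynomial time) | Theorem 3.1 |
|---|---|---|
| $\sigma_{\max}(\sum x_iA_i)$ | $m^{-1/2}$ | $N^{-\epsilon}m^{-1/4}$ |
| $\sigma_{\max}(\sum x_iy_jA_{ij})$ | $(nm)^{-1/2}$ | $N^{-\epsilon}m^{-1/2}$ |
| $\Vert\sum x_iy_jw_{ij}\Vert$ | $n^{-1/2}$ | $N^{-\epsilon}m^{-1/4}$ |

For symmetric $A_{ij}$, the second row also covers $\lambda_{\max}$, since $x$ may be replaced by $-x$.

### 4.2 Best Rank-One Approximation

For unit vectors $x^1,\dots,x^d$, the squared distance from $F$ to the line through $x^1\otimes\dots\otimes x^d$ is $\|F\|^2-F(x^1,\dots,x^d)^2$. Theorem 3.1 finds such vectors with

$$F(x^1,\dots,x^d)=\Omega\big(N^{-\epsilon}(n_1\cdots n_{d-2})^{-1/4}\big)\,\|F\|_\sigma .$$

Apart from $N^{-\epsilon}$, this ratio is the square root of the one in [11].

### 4.3 Linear Equations Modulo 2

Consider weighted equations modulo 2 in $n$ variables, of total weight one, each involving three distinct variables. The satisfied weight is $(1+f(x))/2$ for a square-free cubic form $f$. Suppose the optimum is $1/2+\eta$ with $\eta>0$. The associated symmetric trilinear form then has $v_{\max}\ge2\eta$ and $\delta\ge2\eta$. Theorem 3.4, followed by the polarization step of Section A.7 with $a=3$ and no spherical block, gives an assignment of weight

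$$\tfrac12+\Omega\big(\eta^{4/3}n^{-1/3-\epsilon}\big).$$

In the same time, the bound of [15] is $\frac12+\Omega(\eta\,n^{-1/2+\epsilon/2})$.

## A Proofs of the Theorems

For fixed $t\ge4$, one can construct a multiset of $O(n^t)$ vectors in $\mathbb B^n$ whose coordinates are $t$-wise independent uniform signs [1]. We call it a *sign space*, and take $t=4$ unless stated otherwise.

**Lemma A.1** *If $\xi^1,\dots,\xi^r$ are drawn independently from sign spaces and $\phi$ is $r$-linear, then $3^{-r/2}\|\phi\|\le\mathsf E|\phi(\xi^1,\dots,\xi^r)|\le\|\phi\|$.*

*Proof.* We have $\mathsf E\phi^2=\|\phi\|^2$, which gives the upper bound. Writing $\phi=\sum_i\xi^1_i\phi_i$, we get

$$\mathsf E\phi^4\le3\,\mathsf E\Big(\sum_i\phi_i^2\Big)^2\le3\Big(\sum_i\sqrt{\mathsf E\phi_i^4}\Big)^2.$$

By induction $\mathsf E\phi^4\le3^r\|\phi\|^4$. Now use $(\mathsf E\phi^2)^3\le(\mathsf E|\phi|)^2\,\mathsf E\phi^4$. □

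### A.1 Proof of Lemma 3.2

*Proof.* Put $L=\lceil2p^\theta\rceil$. For a form $\Psi\neq0$, let $\Psi[w]$ be the form obtained by fixing its first argument to $w$. Write $\|\Psi[w]\|^2=w^{\mathrm T}\Lambda w$, so that $\operatorname{tr}\Lambda=\|\Psi\|^2$.

Fix an orthonormal eigenbasis of $\Lambda$. The eigenvectors with eigenvalue above $\|\Psi\|^2/L$ span a space $V$ of dimension at most $L$. Greedily divide the others into at most $L+1$ groups, each with eigenvalue sum at most $2\|\Psi\|^2/L$. We list two types of candidates $w$.

* Type I consists of the points of a $\frac12$-net of the unit sphere of $V$. Here $\|w\|=1$ and $\|\Psi[w]\|\le\|\Psi\|$.
* Type II consists of the vectors $\sum_i\alpha_ih_i$. The coefficient vector $\alpha$ comes from a $\frac12$-net of the unit sphere. Each $h_i$ is a signed sum of the eigenvectors in group $i$, with signs from a sign space. Here $\|w\|^2\le p$ and $\|\Psi[w]\|^2\le(2/L)\|\Psi\|^2\le p^{-\theta}\|\Psi\|^2$.

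There are $(2p)^{O(L)}$ candidates. We claim that one of them satisfies $\|\Psi[w]\|_\sigma\ge\|\Psi\|_\sigma/4$.

Let $g$ be the vector obtained by fixing all other arguments of $\Psi$ optimally, so that $\|g\|=\|\Psi\|_\sigma$. The projection of $g$ on $V$ or on $V^\perp$ has norm at least $\|g\|/2$. In the first case, a type I candidate has $\langle w,g\rangle\ge\|g\|/4$. In the second case, pairwise independence lets us choose each $h_i$ so that $|\langle h_i,g\rangle|$ is at least the norm of the projection of $g$ on group $i$. A suitable $\alpha$ then gives $\langle w,g\rangle\ge\|g\|/4$. This proves the claim.

Starting from $\Phi$, fix the arguments one after another, trying every candidate each time. Along some branch the claim holds at each step. If this branch uses $J$ candidates of type II, then

$$4^{-k}\|\Phi\|_\sigma\le|\Phi(w^1,\dots,w^k)|\le p^{-\theta J/2}\|\Phi\|.$$

Normalizing the $w^i$ multiplies the value by at least $p^{-J/2}\ge(4^{-k}\|\Phi\|_\sigma/\|\Phi\|)^{1/\theta}$. □

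### A.2 Growth Exponents

We shall argue by contradiction along a sequence of instances, indexed by $j$. Their dimensions are at most $N_j\to\infty$, and their pseudo-expectations have degrees tending to infinity. Fix a nonprincipal ultrafilter on the indices, so that every real sequence has a limit in $[-\infty,\infty]$.

We suppress $j$ from the notation. Thus numbers, matrices and forms denote sequences, which need only be defined on a set in the ultrafilter. A *polynomial* is a sequence of polynomials of bounded degree with coefficients of size $N^{O(1)}$. Exponents of $N$, moment orders and numbers of copies do not depend on $j$. For a number $\alpha$ and a polynomial $f$, put

$$\lg\alpha:=\lim\log_N|\alpha|,\qquad[f]:=\sup_{k\ge1}\frac1{2k}\lg\tilde{\mathsf E}f^{2k}.$$

The constraints bound the pseudo-expectation of each monomial by one in absolute value, so $[f]<\infty$. We write $f\preceq g$ if $g-f$ is a sum of squares plus a combination of the constraints, all of bounded degree.

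Extend $\tilde{\mathsf E}$ to independent copies of the variables by the product rule. Positivity is preserved, because the moment matrices are Kronecker products. For a vector $w$ of polynomials, $w'$ denotes a copy in fresh variables, and $w^{(\ell)}$ denotes the tensor product of $\ell$ *independent* copies. In contrast, $w^{\otimes\ell}$ uses the same copy $\ell$ times.

Let $M_k(w)=\tilde{\mathsf E}\,w^{\otimes k}$. Since $\|M_k(w)\|^2=\tilde{\mathsf E}\langle w,w'\rangle^k$, the *overlap exponent* of $w$ is

$$q(w):=[\langle w,w'\rangle]=\sup_k\frac1k\lg\|M_{2k}(w)\|.$$

**Lemma A.2**

*(a) The terms in the definition of $[f]$ are nondecreasing in $k$. Moreover $\lg\tilde{\mathsf E}f\le[f]$, $[f^2]=2[f]$, $[fg]\le[f]+[g]$ and $[f+g]\le\max\{[f],[g]\}$.*

*(b) If $0\preceq f\preceq g$, then $[f]\le[g]$. In particular, $2[\langle u,w\rangle]\le[\|u\|^2]+[\|w\|^2]$ and $q(w)\le[\|w\|^2]$.*

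*(c) We have $q(u\otimes w)\le q(u)+q(w)$ and $\lg\|M_k(w)\|\le\frac k2q(w)$. For a matrix $A$, we have $q(Aw)\le q(w)+2\lg\|A\|_\sigma$.*

*(d) For a multilinear form $\Phi$, we have $[\Phi(w^1,\dots,w^s)]\le\lg\|\Phi\|+\frac12\sum_iq(w^i)$. In particular, $[\|w\|^2]\le q(w)+\frac12\lg n$ when $w$ has dimension $n$.*

*Proof.* (a) By the Cauchy–Schwarz inequality, $k\mapsto\tilde{\mathsf E}f^{2k}$ is log-convex, $(\tilde{\mathsf E}f)^2\le\tilde{\mathsf E}f^2$, and $(\tilde{\mathsf E}f^{2k}g^{2k})^2\le\tilde{\mathsf E}f^{4k}\,\tilde{\mathsf E}g^{4k}$. These give all assertions but the last. For the last, expand $(f+g)^{2k}$.

(b) We have $g^{2k}-f^{2k}=(g-f)\sum_ig^if^{2k-1-i}\succeq0$. Lagrange's identity gives $\langle u,w\rangle^2\preceq\|u\|^2\|w\|^2$.

(c) The first two statements follow from (a). The third follows from $M_k(Aw)=A^{\otimes k}M_k(w)$.

(d) With $w=w^1\otimes\dots\otimes w^s$, we have $\tilde{\mathsf E}\langle\Phi,w\rangle^{2k}\le\|\Phi\|^{2k}\|M_{2k}(w)\|$. Now apply (c). □

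### A.3 Tensor Powers of Positive Forms

The next lemma concerns a single form rather than a sequence. Let $U\succeq0$ be a real matrix on $(\mathbb R^n)^{\otimes k}$, and define a $k$-linear form on $n\times n$ matrices by

$$\Gamma(X_1,\dots,X_k)=\langle U,X_1\otimes\dots\otimes X_k\rangle.$$

Its power $\Gamma^{\otimes m}$ is the $k$-linear form on $n^m\times n^m$ matrices defined by $U^{\otimes m}$.

**Lemma A.3** $\|\Gamma^{\otimes m}\|_\sigma\le(2^k\|\Gamma\|_\sigma)^m$.

The case $k=2$ corresponds to the additivity of the Petz Rényi mutual information of order $1/2$ [5]. The proof uses reflection positivity [8], in the form due to Lieb [19] in which a matrix is replaced by its absolute value. It ends with the postselection argument of [6].

*Proof.* We start with an identity. Given a singular value decomposition $X=\sum s_lu_lv_l^{\mathrm T}$ of a square matrix, put $X^+=\sum s_lu_lu_l^{\mathrm T}$ and $X^-=\sum s_lv_lv_l^{\mathrm T}$. These operations preserve the Euclidean norm and commute with Kronecker products. For symmetric $G$,

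$$\langle G,X^+\rangle+\langle G,X^-\rangle-2\langle G,X\rangle=\sum_ls_l(u_l-v_l)^{\mathrm T}G(u_l-v_l).\tag{1}$$

Regard an $n^m\times n^m$ matrix as a tensor with row slots $1,\dots,m$ and column slots $1',\dots,m'$. Besides this standard matrix arrangement, we use one arrangement for each pair $a\ne b$. Its rows are indexed by the slots $(a,a',(c)_{c\ne a,b})$, and its columns by $(b',b,(c')_{c\ne a,b})$. For Hermitian $Z$, this arrangement of $Z^{\otimes m}$ is

$$\operatorname{vec}(Z)\operatorname{vec}(Z)^*\otimes Z^{\otimes(m-2)}.\tag{2}$$

In particular, $U^{\otimes m}$ is positive semidefinite in all these arrangements.

Choose a finite set of positive definite Hermitian matrices $Z$ that spans $\mathbb C^{n\times n}$ and is closed under complex conjugation. Then $W=\sum_ZZ^{\otimes m}$ is real. By (2), it is positive *definite* in all the arrangements.

Among the tuples of unit matrices that maximize $\Gamma^{\otimes m}$, choose $(X_i)$ to maximize $\sum_i\langle W,X_i\rangle$. Fix an arrangement and form $X_i^\pm$ in it. By (1) with $G=U^{\otimes m}$ and $X=\bigotimes_iX_i$, both $(X_i^+)$ and $(X_i^-)$ maximize $\Gamma^{\otimes m}$. Next apply (1) with $G=W$ to each $X_i$ and sum over $i$. By the choice of $(X_i)$, every right-hand side vanishes. Hence each $X_i$ is a symmetric matrix in this arrangement.

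Composing the transposition of the standard arrangement with that of the pair $a,b$ exchanges $(a,a')$ with $(b,b')$ and fixes all other slots. So each $X_i$ is a symmetric tensor in $(\mathbb R^p)^{\otimes m}$, where $p=n^2$.

The projector onto the symmetric subspace is $\binom{m+p-1}m\int Y^{\otimes m}(Y^{\otimes m})^*\,dY$, where $Y$ is uniform on the complex unit sphere [10]. Thus $X_i$ is an average of tensors $Y^{\otimes m}$ with coefficients of modulus at most $(m+p)^p$. Separating real and imaginary parts gives $|\Gamma(Y_1,\dots,Y_k)|\le2^k\|\Gamma\|_\sigma$ for complex unit $Y_i$. Therefore

$$\|\Gamma^{\otimes m}\|_\sigma\le(m+p)^{pk}(2^k\|\Gamma\|_\sigma)^m.$$

Apply this with $m\ell$ in place of $m$, use $\|\Gamma^{\otimes m}\|_\sigma^\ell\le\|\Gamma^{\otimes m\ell}\|_\sigma$, and let $\ell\to\infty$. □

### A.4 The Overlap Is Attained by a Quadratic Form

For a polynomial vector $x$, define

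$$\Gamma_k^x(X_1,\dots,X_k):=\tilde{\mathsf E}\prod_{l=1}^k\langle x,X_lx\rangle.$$

This form is of the type in Lemma A.3, and $\|\Gamma_k^x\|=\|M_{2k}(x)\|$. Hence $\lg\|\Gamma_k^x\|\le kq(x)$. We show that its spectral norm can be almost as large.

**Lemma A.4** *Let $x$ have dimension at most $N$, with $q(x)>-\infty$, and let $0<\beta<1$. Then $\lg\|\Gamma_k^x\|_\sigma\ge k(q(x)-4\beta)$ for some $k$.*

*Proof.* Scale $x$ so that $q(x)=0$.

*Step 1: choosing a subspace.* For $m\ge1$ and a nonzero orthogonal projector $P$, define the score

$$\tfrac1m\big(q(Px^{(m)})-\beta\lg\operatorname{rank}P\big).$$

The supremum $S$ of the scores lies in $[-\beta,0]$. Choose $(m,P)$ with score above $S-\beta^2/2$. Let $R=\operatorname{rank}P$ and $\rho=\lg R\in[0,m]$. Regard $w=Px^{(m)}$ as a vector in $\mathbb R^R$. Then $q(w)\ge-2\beta m$.

Put $R_0=RN^{-\beta m}$ and $\kappa=\beta^2m/4$. Suppose $\|B\|_\sigma\le1$ and $\operatorname{rank}B\le R_0^\ell$. The projector onto the row space of $B$, viewed as acting on $x^{(m\ell)}$, has score at most $S$. Hence

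$$q(Bw^{(\ell)})\le m\ell S+\beta\ell(\rho-\beta m)\le\ell\,q(w)-2\ell\kappa.\tag{3}$$

For $B=0$ this is trivial. We claim that

$$[\|w\|^2]\ge q(w)+\rho/2-\beta m.\tag{4}$$

*Step 2: proof of (4).* Both (4) and the inequality between the outer terms of (3) are invariant under scaling $w$. So in this step we assume $q(w)=0$. Suppose, for a contradiction, that

$$\alpha:=[\|w\|^2]<\rho/2-\beta m.$$

We apply the Cauchy–Schwarz inequality repeatedly, in the manner of [9]. Fix an even integer $C\ge1+4/\beta^2$, so that $(C-1)\kappa\ge m$. Let $T\ge1$ be any integer and put $K=CT$.

For $t=0,\dots,T$, we define finitely many forms of *level $t$*. Writing $\ell=2^t$, each has $K-t$ arguments in $(\mathbb R^R)^{\otimes\ell}$. For a form of this shape, put

$$\operatorname{val}\Phi:=[\Phi(w^{\otimes\ell},\dots,w^{\otimes\ell})].$$

By Lemma A.2, $\operatorname{val}\Phi\le\lg\|\Phi\|$. The only form of level 0 is $M_K(w)$.

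Let $\Phi$ have level $t<T$. Let $\Lambda_i$ be the Gram matrix of its slices along argument $i$. Let $P_i$ be the spectral projector of $\Lambda_i$ for the eigenvalues above $\|\Phi\|^2R_0^{-\ell}$, so that $\operatorname{rank}P_i\le R_0^\ell$. Write

$$\Phi=\Phi_*+\sum_i\Psi_i.$$

Here $\Phi_*$ has $P_l$ applied to every argument $l$. The form $\Psi_i$ has $P_l$ applied to the arguments $l<i$ and $I-P_i$ applied to argument $i$. If $\Psi_{i,b}$ are the slices of $\Psi_i$ along argument $i$, put

$$\Phi_i=\sum_b\Psi_{i,b}\otimes\Psi_{i,b},$$

merging the two copies of each remaining argument. These $\Phi_i$ are the forms of level $t+1$. We need three estimates.

First, $\|\Phi_i\|$ equals the Euclidean norm of the Gram matrix of the $\Psi_{i,b}$. This matrix is dominated by $(I-P_i)\Lambda_i(I-P_i)$. Its trace is therefore at most $\|\Phi\|^2$, and its eigenvalues are at most $\|\Phi\|^2R_0^{-\ell}$. Hence

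$$\|\Phi_i\|\le\|\Phi\|^2R_0^{-\ell/2}.\tag{5}$$

Second, Lemma A.2(b), applied in argument $i$, gives

$$2\operatorname{val}\Psi_i\le\ell\alpha+\operatorname{val}\Phi_i.\tag{6}$$

Third, by induction on $t$,

$$\Phi=(A_1\otimes\dots\otimes A_K)\,M_K(w^{(\ell)}).$$

For the $K-t$ remaining arguments, $A_l$ is a square matrix with $\|A_l\|_\sigma\le1$. For the $t$ removed arguments, it is a row vector of norm at most $R^{\ell/4}$. Indeed, one step composes some of the $A_l$ with projectors and replaces every $A_l$ by its tensor square. It then composes one of them with $\operatorname{vec}(I)^{\mathrm T}$, whose norm is $R^{\ell/2}=R^{2\ell/4}$.

It follows that $\Phi_*=\tilde{\mathsf E}\bigotimes_lB_lw^{(\ell)}$, where (3) applies to the $K-t$ square matrices $B_l$. Lemma A.2(c) now gives

$$\operatorname{val}\Phi_*\le\lg\|\Phi_*\|\le\tfrac12\sum_lq(B_lw^{(\ell)})\le\ell\big(t\rho/4-(K-t)\kappa\big).\tag{7}$$

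Let $v_t$ be the maximum of $2^{-t}\operatorname{val}\Phi$ over the forms of level $t$. By (6) and (7),

$$v_t\le\max\{t\rho/4-(K-t)\kappa,\ \alpha/2+v_{t+1}\}.$$

By (5) and $\lg\|M_K(w)\|\le0$, we have $v_T\le-T(\rho-\beta m)/4$. Unroll the recursion, using $\alpha/2<\rho/4-\beta m/2$ and $\rho\le m$. This yields

$$v_0\le\max\{Tm/2-(K-T)\kappa,\ -T\beta m/4\}=-T\beta m/4.$$

On the other hand, $v_0\ge\lg\tilde{\mathsf E}\langle M_K(w),w^{\otimes K}\rangle=2\lg\|M_K(w)\|$. Therefore

$$\tfrac2K\lg\|M_K(w)\|\le-\frac{\beta m}{4C}\qquad\text{for every }T.$$

As $T\to\infty$, the left side tends to $q(w)=0$. This contradiction proves (4).

*Step 3: returning to one copy.* In the original scaling, (4) gives $[\|w\|^2]\ge\rho/2-3\beta m$. So some even $k$ satisfies $\frac1k\lg\tilde{\mathsf E}\|w\|^{2k}\ge\rho/2-4\beta m$. By Lemma A.3,

$$\tilde{\mathsf E}\|w\|^{2k}=(\Gamma_k^x)^{\otimes m}(P,\dots,P)\le R^{k/2}\big(2^k\|\Gamma_k^x\|_\sigma\big)^m.$$

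Comparing the two bounds gives $\frac1k\lg\|\Gamma_k^x\|_\sigma\ge-4\beta$. □

### A.5 The Last Two Blocks

Put $r=d-2$, and suppose that the last two blocks, now called $y$ and $z$, are binary. For square matrices $X_1,\dots,X_r$, define

$$G(X):=\mathsf E\max_{y,z}F(X_1\xi^1,\dots,X_r\xi^r,y,z),$$

where the $\xi^i$ are drawn independently from sign spaces.

**Lemma A.5** *For polynomial vectors $u^1,\dots,u^r$,*

$$[F(X_1u^1,\dots,X_ru^r,y,z)]\le\lg G(X)+\tfrac12\sum_iq(u^i).$$

*Proof.* Let $u=\bigotimes_iu^i$, $\xi=\bigotimes_i\xi^i$ and $G=G(X)$. Write the polynomial on the left as $f=y^{\mathrm T}A(u)z$, where $A(u)=\sum_bu_bA_b$.

We use Grothendieck's theorem in its factorization form [20]. It states that for any real matrix $C$, there are positive probability vectors $\mu,\nu$ such that, for all real $s,t$,

$$|s^{\mathrm T}Ct|\le2\|C\|_{\infty\mapsto1}\Big(\sum_i\mu_is_i^2\Big)^{1/2}\Big(\sum_l\nu_lt_l^2\Big)^{1/2}.$$

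Here $\|C\|_{\infty\mapsto1}$ is the maximum of $s^{\mathrm T}Ct$ over sign vectors.

Let $C$ consist of all the matrices $A(\xi)$ placed side by side, each multiplied by its probability. Then $\|C\|_{\infty\mapsto1}\le G$. Put $\bar\nu_c=\sum_\xi\nu_{(\xi,c)}$ and choose

$$t_{(\xi,c)}=\bar\nu_c^{-1}\,\operatorname{sign}\big((A(\xi)^{\mathrm T}s)_c\big)\,e_c,\qquad\text{where } e_c=\mathsf E\big|(A(\xi)^{\mathrm T}s)_c\big|.$$

This gives $\sum_ce_c^2/\bar\nu_c\le4G^2\sum_i\mu_is_i^2$. By Lemma A.1, $\sum_b(A_b^{\mathrm T}s)_c^2\le3^re_c^2$. So, with $\sigma^2=4\cdot3^rG^2$, the matrices $\Delta_1=\operatorname{diag}\mu$ and $\Delta_2=\operatorname{diag}\bar\nu$ satisfy

$$\sum_bA_b\Delta_2^{-1}A_b^{\mathrm T}\preceq\sigma^2\Delta_1.$$

The same argument for the transposes gives a second pair with $\sum_bA_b^{\mathrm T}\Delta_1^{-1}A_b\preceq\sigma^2\Delta_2$. Adding the two pairs preserves both inequalities, and makes both traces equal to 2. For the summed pair, the matrices $B_b=\Delta_1^{-1/2}A_b\Delta_2^{-1/2}$ satisfy

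$$\sum_bB_bB_b^{\mathrm T}\preceq\sigma^2I,\qquad\sum_bB_b^{\mathrm T}B_b\preceq\sigma^2I.\tag{8}$$

Put $\bar y=\Delta_1^{1/2}y$ and $\bar z=\Delta_2^{1/2}z$. The constraints give $\|\bar y\|^2=\|\bar z\|^2=2$, and $f=\bar y^{\mathrm T}B(u)\bar z$. Let $H=B(u)B(u)^{\mathrm T}$. By Lemma A.2(b),

$$2[f]\le[\bar y^{\mathrm T}H\bar y],\qquad2[\bar y^{\mathrm T}H^l\bar y]\le[\bar y^{\mathrm T}H^{2l}\bar y]\le[\operatorname{tr}H^{2l}].$$

Hence $2k[f]\le[\operatorname{tr}H^k]$ whenever $k\ge2$ is a power of two.

Now $\operatorname{tr}H^k=\Theta(u,\dots,u)$ for the $2k$-linear form $\Theta$ with coefficients $\operatorname{tr}(B_{b_1}B_{b_2}^{\mathrm T}\cdots B_{b_{2k}}^{\mathrm T})$. Summing over one index at a time and using (8),

$$\|\Theta\|^2\le N\sum_{b_1,\dots,b_{2k}}\|B_{b_1}B_{b_2}^{\mathrm T}\cdots B_{b_{2k}}^{\mathrm T}\|^2\le N^2\sigma^{4k}.$$

Lemma A.2(d) gives $2k[f]\le1+2k\lg G+kq(u)$. Let $k\to\infty$ and use $q(u)\le\sum_iq(u^i)$. □

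### A.6 Proof of Theorem 3.1

*Proof.* We may assume $\epsilon\le1$. We first make the last two blocks binary. If one of them is spherical, take a sign space $\Xi$ and substitute $|\Xi|^{-1}\sum_{h\in\Xi}s_hh$ for that block, with new binary variables $s_h$. By Lemma A.1, these vectors lie in the unit ball, and their largest inner product with any $w$ is at least $\|w\|/\sqrt3$. So the optimum falls by a factor of at most 3, and solutions of positive value transfer back without loss. The largest dimension becomes $O(N^4)$, which is absorbed by decreasing $\epsilon$.

Scale $F$ so that its largest absolute coefficient is 1. Then $v_{\max}\ge1$. Put $\theta=\epsilon/4$. For even $D$, the algorithm is as follows.

1. Compute a pseudo-expectation of degree $D$ that maximizes $\lambda=\tilde{\mathsf E}F$.

2. For $i=1,\dots,r$, branch over the following choices of a matrix $X_i$ and a polynomial vector $u^i$.
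   * If block $i$ is binary, take $X_i=I$ and $u^i=x^i$.
   * If block $i$ is spherical, take
   $$u^i=g:=F(X_1u^1,\dots,X_{i-1}u^{i-1},\,\cdot\,,x^{i+1},\dots,x^r,y,z).$$
   For every $k\le D$ for which $\Gamma_k^g$ is defined and nonzero, apply Lemma 3.2 to $\Gamma_k^g$. Each of the $k$ resulting unit matrices is a choice for $X_i$. So is $I/\sqrt{n_i}$.

3. For each branch and each $(\xi^1,\dots,\xi^r)$ in the sign spaces, apply the deterministic constant-ratio algorithm of [2] to $F(X_1\xi^1,\dots,X_r\xi^r,\cdot,\cdot)$. Normalize the spherical vectors $X_i\xi^i$, skipping cases where one is zero. Return the best solution found, and call its value $\omega$.

For fixed $D$ there are boundedly many branches. Lemma 3.2 is used with $p\le N^2$, so the running time is $2^{O(N^{\epsilon/2}\log N)}$.

For every branch and every $\xi$, the maximum in the definition of $G(X)$ is at most $O(\omega)\prod\|X_i\xi^i\|$, where the product is over the spherical blocks. For these blocks $\mathsf E\|X_i\xi^i\|\le1$. Therefore

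$$G(X)=O(\omega).\tag{9}$$

We claim that there are $D$ and $N_0$ such that $\omega\ge N^{-\epsilon}\lambda/(c_1\cdots c_r)$ whenever $N\ge N_0$. This suffices. Indeed, when $N<N_0$, the branch of multiples of the identity has $G(X)=\Omega(1)$ by Lemma A.1, while $\lambda=O(1)$.

Suppose the claim fails. Then for each large $j$, there is a violating instance with $D=2j$ and $N\ge j$. We may assume that these instances have the same pattern of block types. Apply Section A.2 to this sequence.

Fix $\gamma>0$, and let

$$f_i=F(X_1u^1,\dots,X_iu^i,x^{i+1},\dots,x^r,y,z).$$

Then $[f_0]\ge\lg\lambda\ge0$. We construct a branch along which each $q(u^i)$ is finite and

$$[f_i]-\tfrac12q(u^i)\ge[f_{i-1}]-\lg c_i-\gamma.\tag{10}$$

For a binary block, $f_i=f_{i-1}$ and $0\le q(x^i)\le\lg n_i$, so (10) holds.

For a spherical block, $f_{i-1}=\langle g,x^i\rangle$. Parts (b) and (d) of Lemma A.2 give

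$$2[f_{i-1}]\le[\|g\|^2]\le q(g)+\tfrac12\lg n_i.\tag{11}$$

In particular, $q(g)$ is finite. Choose $\beta$ with $4\beta(1+1/\theta)\le\gamma$, and take $k$ from Lemma A.4. This $k$ does not depend on $j$, so the algorithm tries it for all large $j$. Since $\lg\|\Gamma_k^g\|\le kq(g)$, the matrices $Y_1,\dots,Y_k$ returned by Lemma 3.2 satisfy

$$k(q(g)-\gamma)\le\lg\Gamma_k^g(Y_1,\dots,Y_k)\le\sum_l[\langle g,Y_lg\rangle].$$

So one of the choices $X_i=Y_l$ has

$$[f_i]=[\langle g,X_ig\rangle]\ge q(g)-\gamma.\tag{12}$$

Together, (11) and (12) give (10).

Summing (10) over $i$, and using Lemma A.5 and (9), we obtain

$$\lg\omega\ge[f_r]-\tfrac12\sum_iq(u^i)\ge\lg\lambda-\sum_i\lg c_i-r\gamma.$$

For $\gamma<\epsilon/r$, this contradicts the choice of the instances. □

### A.7 Proof of Theorem 3.3

*Proof.* We follow the reduction in [12]. Let $F$ be the multilinear form of $f$ that is symmetric in its $a$ binary arguments and in its $b$ spherical arguments. Theorem 3.1 gives $(x^1,\dots,x^a,y^1,\dots,y^b)$ of value $\omega=\Omega(\tau)\max|f|$.

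For independent uniform signs $\xi_i,\eta_l$, put

$$x_\xi=\frac1a\sum_i\xi_ix^i,\qquad y_\eta=\frac1b\sum_l\eta_ly^l,\qquad\pi=\prod_i\xi_i\prod_l\eta_l.$$

Expanding $f$ gives $\mathsf E[\pi f(x_\xi,y_\eta)]=\kappa\omega$, where $\kappa=a!\,b!\,a^{-a}b^{-b}$ and absent blocks are omitted. By enumerating the signs, we find a point with $|f|\ge\kappa\omega$. When $a=0$, normalizing $y_\eta$ proves (ii).

For (i), consider any $(x,y)$ with $x\in[-1,1]^n$ and $\|y\|\le1$. It can be converted to a feasible point of value at least $\max\{f(x,y),0\}$, as follows. If $f(x,y)>0$, normalize $y$. Otherwise, start from $x=0$ and any unit $y$. Then round $x$ one coordinate at a time, using that $f$ is affine in each coordinate. The same argument for $-f$ shows that $f(x,y)\ge v_{\min}$ at all such points.

If $a$ or $b$ is odd, a sign change turns $|f|\ge\kappa\omega$ into $f\ge\kappa\omega$. Otherwise,

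$$\kappa\omega=\mathsf E\big[\pi\,(f(x_\xi,y_\eta)-v_{\min})\big]\le\tfrac12\max_{\xi,\eta}\big(f(x_\xi,y_\eta)-v_{\min}\big).$$

Since $2\max|f|\ge v_{\max}-v_{\min}$, the relative ratio is $\Omega(\tau)$. □

### A.8 Proof of Theorem 3.4

*Proof.* Scale $F$ so that its largest absolute coefficient is 1, and put $\mu_i=\sum_{j,k}|a_{ijk}|\le N^2$. The slices with $\mu_i<1/(2N)$ contribute at most $1/2\le v_{\max}/2$. The other slices fall into $O(\log N)$ dyadic classes according to $\mu_i$. One class, taken alone, has optimum $v=\Omega(v_{\max}/\log N)$.

We try every class. Any pair $(y,z)$ found for a class is completed by $x=\operatorname{sign}F(\cdot,y,z)$ in the original instance, without loss of value.

Restrict $F$ to the good class. Let $n\le n_1$ be its size, and rescale so that $1/2<\mu_i\le1$. From now on, $v$ and $\omega$ refer to this scale. Run steps 1 and 2 of Section A.6 with the first block treated as spherical. Then $\lambda\ge v/\sqrt n\ge N^{-O(1)}$ and $g=F(\cdot,y,z)$.

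For each resulting matrix $X$, list the at most $n+1$ matrices $X'$ obtained by setting to zero all rows whose norm exceeds some threshold. For each $X'$ and each $\xi$ in a $D$-wise independent sign space, apply the algorithm of [2] to $F(X'\xi,\cdot,\cdot)$. Also try every pair $(y,z)$ from two sign spaces. Let $\omega$ be the largest value of $\|F(\cdot,y,z)\|_1$ found. We claim that, for a suitable fixed $D$,

$$\omega^3=\Omega(N^{-\epsilon}\lambda^4).\tag{13}$$

As in Section A.6, it suffices to prove $3\lg\omega\ge4\lg\lambda$ along any sequence with $D,N\to\infty$.

We have $G(X')\le O(\omega)\,\mathsf E\|X'\xi\|_\infty$. If the rows of $X'$ have norm at most $t$, then $\mathsf E(X'\xi)_i^{2k}\le k^kt^{2k}$ for $2k\le D$. Thus $\mathsf E\|X'\xi\|_\infty\le\sqrt k\,N^{1/(2k)}t$. Since $k$ may be any constant,

$$\lg G(X')\le\lg\omega+\lg t.\tag{14}$$

Let $q=q(g)$, which is finite by (11). Lemma A.5 and (14), applied to the identity matrix, give

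$$2\lg\lambda\le[\|g\|^2]\le\lg\omega+q/2.\tag{15}$$

Next fix $\gamma>0$ and take $X$ as in (12). Let $X'$ be its truncation at $t=N^{2\gamma-q/2}$. The set $J$ of deleted rows has at most $t^{-2}$ elements. By Cauchy–Schwarz, $g_i^2\preceq\mu_i^2\le1$, so the restriction $g_J$ satisfies $[\|g_J\|^2]\le q-4\gamma$.

Also, $\|(X-X')g\|^2$ is a quadratic form in $g$ whose matrix has Euclidean norm at most one. Its exponent is therefore at most $q$, by Lemma A.2(d). Lemma A.2(b) then gives $[\langle g,(X-X')g\rangle]\le q-2\gamma$. Comparing this with (12), we get $[\langle g,X'g\rangle]\ge q-\gamma$. By Lemma A.5 and (14),

$$q-\gamma\le\lg\omega+(2\gamma-q/2)+q/2.$$

Letting $\gamma\to0$ gives $q\le\lg\omega$. Together with (15), this proves (13).

By (13), $\omega^3=\Omega(N^{-\epsilon}v^4/n^2)$. The absolute coefficients of the class sum to at least $n/2$, so $v/n=\Omega(\delta/\log N)$. Hence

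$$(\omega/v)^3=\Omega\big(N^{-\epsilon}\delta/(n_1\log N)\big).$$

For the second bound, let slice $i$ have $s_i$ nonzero coefficients. Its Euclidean norm is at least $1/(2\sqrt{s_i})$. Lemma A.1, applied to the pairs $(y,z)$ from the sign spaces, and convexity give

$$\omega\ge\tfrac16\sum_is_i^{-1/2}\ge\tfrac16\,n^{3/2}s^{-1/2}.$$

Multiplying this by the bound on $\omega^3$ yields $(\omega/v)^4=\Omega\big(N^{-\epsilon}(n_1s)^{-1/2}\big)$. After taking roots, the logarithmic factors in both bounds are absorbed by $N^{-\epsilon}$. □
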